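# A MEAN MILNOR–THOM BOUND FOR COMPOSITE MULTIFUNCTIONS UNDER GAUSSIAN SHIFTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the topology of the solution set of $z\in G(f(x)+y)$, where $G$ is an arbitrary closed convex multifunction on a separable Banach space, $x$ ranges over the $n$-dimensional cube, and $y$ is a Gaussian shift of scale $\sigma\le1$. If $n\ge3$ and $f$ is a polynomial of degree $d$, bounded by $1$ in the Cameron–Martin norm, then the expected sum of the Betti numbers is at most $C(n)d^n\sigma^{1-n}$. The constant depends neither on $G$ nor on the space, and the order is sharp in both $d\ge2$ and $\sigma$. We also treat $n=1$ sharply and $n=2$ up to a logarithm, and extend the bounds to maps of Hölder smoothness $s>n$, $s\ge2$.

2020 *Mathematics Subject Classification*: 49J53, 14P25, 90C31, 52A22.

*Key words and phrases*: Composite multifunction, Betti number, Convex set, Smoothed analysis.

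## 1. INTRODUCTION

Convexity and smoothness are the two classical sources of stability for generalized equations. The first underlies the theorem of Robinson [20] and Ursescu [24], and the second that of Lyusternik [16] and Graves [12]. In 2009, Zheng and Ng [26] treated both through the composite $F=G\circ f$ of a closed convex multifunction $G$ and a continuous map $f$ between Banach spaces. They showed that if $f$ is close near $a$, in the sense of Graves, to a surjective linear operator, and if $b\in F(a)$ is interior to the range of $F$, then
$$d(x,F^{-1}(z))\le\tau\, d(z,F(x))$$
for some $\tau>0$ and all $(x,z)$ near $(a,b)$.

This inequality describes how the solution set $F^{-1}(z)$ moves near one point. It leaves open how complicated that set can be globally, for instance how many components it can have. For each factor alone the answer is known. The solution sets of a convex multifunction are convex. By the theorem of Petrovskii and Oleinik [19], Milnor [18] and Thom [23], the subset of an $n$-dimensional cube defined by $m$ non-strict polynomial inequalities of degree $d$ has total Betti number at most $C(n)(md)^n$.

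For the composite there is no such bound. If $f(x)=(x,|x|^2)$, $E\subset\mathbb R^n$ is compact and $G(y)=y-\operatorname{conv}f(E)$, then $F^{-1}(0)=E$. Thus every compact set occurs, already for quadratic $f$.

In this paper, we show that the Milnor–Thom bound is restored by a random shift between the two factors. Let $I:=[0,1]^n$ and
$$F_y(x):=G(f(x)+y)\quad(x\in I).$$
Let $\beta$ denote the sum of the Betti numbers, and for $0<\sigma\le1$ put
$$\omega_1(\sigma):=\sigma^{-1/2},\qquad\omega_2(\sigma):=\sigma^{-1}\log(e/\sigma),\qquad\omega_n(\sigma):=\sigma^{1-n}\quad(n\ge3).$$
Suppose that $f:I\to\mathbb R^m$ is a polynomial of degree $d\ge1$ with $|f|\le1$, and that $\xi$ is a standard Gaussian vector. We prove that
$$\mathbb E\,\beta\big(F_{\sigma\xi}^{-1}(z)\big)\le C(n)\,d^n\,\omega_n(\sigma)\tag{1.1}$$
for every closed convex $G$ and every $z$. No surjectivity or interiority is assumed. The constant is independent of $m$, and the result holds in separable Banach spaces. For $d\ge2$ the right-hand side is attained up to a constant, except possibly for the logarithm when $n=2$. We deduce (1.1) from a theorem on maps of smoothness $s>n$, $s\ge2$. For such maps we also show that $\beta$ depends on $f$ Hölder continuously in the mean, uniformly in $G$.

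The closest earlier work concerns special outer factors. Yomdin [25] proved that the Betti numbers of the fibres of a sufficiently smooth map are integrable, which is the case where $G^{-1}(z)$ is a point. Buhovsky, Payette, Polterovich, Polterovich, Shelukhin and Stojisavljević [5] bounded the barcodes of smooth real functions, which corresponds to a half-line. From these papers we take the ideas of piecewise polynomial approximation and of localization by exact sequences. Both use the Milnor–Thom bound on each piece, and by the example above this is unavailable for a general convex set.

The kinematic formulas of Fu, Pokorný and Rataj [10] allow arbitrary convex sets, but they average the Euler characteristic, over rotations as well as translations. The generic regularity theorems in [4, 7, 13] for semialgebraic or definable data do not cover a general convex $G$. In random real algebraic geometry (see [11]) all coefficients of $f$ are random, whereas we perturb only the constant term. Estimate (1.1) is a smoothed bound in the sense of Spielman and Teng [22].

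Throughout, $Y$ is a separable Banach space and $\xi$ is a centred Gaussian vector in $Y$, with Cameron–Martin space $(H,|\cdot|)$. The basic example is $Y=H=\mathbb R^m$ with $\xi$ standard. We use two facts from [3]. First, $H$ embeds continuously in $Y$. Second, for each finite dimensional subspace $V\subset H$,
$$\xi=\xi_V+\xi',\tag{1.2}$$
where $\xi_V$ is standard Gaussian in $V$ and independent of $\xi'$.

The multifunction $G:Y\rightrightarrows Z$ has closed convex graph, $Z$ being a normed space. With $K:=G^{-1}(z)$ we have
$$F_y^{-1}(z)=X(f,K,y):=\{x\in I:\ f(x)+y\in K\}.$$
The set $K$ is closed and convex, and every such set arises, from $G(y)=y-K$ and $z=0$.

For $f:I\to H$ let $\|f\|_\infty:=\max|f(x)|$. If $s=r+\alpha$ with $r\ge0$ an integer and $0<\alpha\le1$, then $[f]_s$ is the $\alpha$-Hölder constant of $D^rf$, taken to be $+\infty$ if $f$ is not $C^r$. The closed Euclidean unit ball is $B$. The support function of a compact convex set $K$ is $h_K$. The constants $C,c>0$ may change from line to line.

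For a compact pair $(P,Q)$, let $\beta(P,Q)$ be the total dimension of its Čech cohomology over a fixed field, and let $\beta(P):=\beta(P,\emptyset)$. This is at least the number of components of $P$. When infinite values occur, $|a-b|\le c$ means $a\le b+c$ and $b\le a+c$. Besides homotopy invariance, we use the following consequences of exactness, excision and continuity (see [8]).

**Lemma 1.1.** *For compact sets the following hold.*

(i) *If $P\supset Q\supset R$, each of $\beta(P,Q)$, $\beta(Q,R)$, $\beta(P,R)$ is at most the sum of the other two.*

(ii) *The inclusion $(P,P\cap Q)\subset(P\cup Q,Q)$ induces an isomorphism in cohomology.*

(iii) *If the pairs $(P_i,Q_i)$ decrease to $(P,Q)$, then $\beta(P,Q)\le\liminf\beta(P_i,Q_i)$.*

All the Betti numbers below are Borel functions of $y$. Indeed, let $P_i,Q_i$ be the unions of the closed dyadic cubes of generation $i$ that meet $P,Q$. For our sets these are Borel functions of $y$, and
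$$\beta(P,Q)=\sup_i\inf_{j\ge i}\operatorname{rank}\big(\check H^*(P_i,Q_i)\to\check H^*(P_j,Q_j)\big).$$

A family of sets or maps is *semialgebraic* if its total set or graph, including the parameter, is semialgebraic. We use cell decomposition, semialgebraic choice and uniform finiteness for such families [2]. We also need Kurdyka's decomposition [14], in the version with parameters from [15].

**Lemma 1.2.** *Every semialgebraic family of bounded subsets of $\mathbb R^N$ is a finite union of semialgebraic families with the following property. Any two points $p,q$ of a member can be joined within that member by a path of length at most $C(N)|p-q|$.*

## 2. MEAN CHANGE OF TOPOLOGY UNDER PERTURBATION

In this section we estimate how much $\beta(X(f,K,y))$ changes, on average over $y$, when $f$ is perturbed. Morse theory leads to the integral of the absolute value of a determinant, which mixes the curvature of $K$ with an indefinite term coming from $f$. Our first task is to dominate that term by the Hessian of a convex function.

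For a matrix $A$, put $\operatorname{abs}(A):=(A^TA)^{1/2}$. Symmetric matrices are ordered as quadratic forms. We write $D^2v$ for the distributional Hessian of $v$ and $\nabla^2v$ for its pointwise Hessian. For convex $v$, the latter exists almost everywhere and is the density of the absolutely continuous part of $D^2v$. Semialgebraic maps are smooth outside a closed null set, and $Dg$ denotes the pointwise derivative.

**Proposition 2.1.** *Let $g_t:\mathbb R^N\to[-1,1]^k$ be a semialgebraic family of maps, not necessarily continuous. Then there exist a constant $C$ and convex $C$-Lipschitz functions $v_t$ on $\mathbb R^N$ such that*
$$D^2v_t\ge\operatorname{abs}(Dg_t(p))\,dp\quad\text{for all }t.$$

*Proof.* We use induction on $N$, the case $N=0$ being void. We suppress the parameters, and no constant will depend on them. Write $p=(p_1,p')$.

Let $\mathcal V$ be the set of convex $1$-Lipschitz functions vanishing at $0$. It is convex, and compact under locally uniform convergence. For a smooth compactly supported field $\Phi$ of positive semidefinite matrices, put
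$$[\Phi]:=\max_{v\in\mathcal V}\int\langle\Phi,D^2v\rangle .$$
The integral is linear in $\Phi$, and affine and continuous in $v$. By the minimax theorem [9], it therefore suffices to prove
$$\int\langle\Phi,\operatorname{abs}(Dg)\rangle\,dp\le C[\Phi]\quad\text{for all }\Phi.\tag{2.1}$$

*Step 1.* We show that for a semialgebraic family of bounded $C^1$ hypersurfaces $\Gamma\subset\mathbb R^N$, with unit normal $\nu$,
$$\int_\Gamma\langle\Phi\nu,\nu\rangle\,d\mathcal H^{N-1}\le C[\Phi].\tag{2.2}$$
The idea of placing a convex crease along $\Gamma$ goes back, for polyhedra, to Aleksandrov [1].

By symmetry, consider only the part of $\Gamma$ where $|\nu_1|\ge N^{-1/2}$. Up to a set of lower dimension, it is a union of boundedly many $C^1$ graphs $p_1=\varphi(p')$ over open sets, with $|\nabla\varphi|\le\sqrt N$. After the bases are cut by Lemma 1.2, each $\varphi$ is $C$-Lipschitz. Extend it to $\mathbb R^{N-1}$ by $\inf_q(\varphi(q)+C|p'-q|)$. These extensions form semialgebraic families.

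For $\mu>0$, the function
$$\varphi_\mu(p'):=\inf_q\big(\varphi(q)+|p'-q|^2/\mu\big)$$
is $C$-Lipschitz and semiconcave. Its gradients, set equal to $0$ where undefined, form a bounded semialgebraic family with $\mu$ as an additional parameter. The induction hypothesis gives convex $C$-Lipschitz functions $a_\mu$ with
$$D^2a_\mu\ge\nabla^2\varphi_\mu\,dp'\ge D^2\varphi_\mu .$$
The last inequality holds because the singular part of the Hessian of a semiconcave function is nonpositive. Hence $a_\mu-\varphi_\mu$ is convex. Normalize $a_\mu(0)=0$ and let $\mu\to0$ along a suitable sequence. We obtain $\varphi=a-b$ with $a,b$ convex and $C$-Lipschitz.

The function $\max\{a(p'),\,p_1+b(p')\}$ is convex and $C$-Lipschitz. If $a$ and $b$ are smooth, its Hessian dominates the jump part $e\otimes e\,dp'$ carried by the graph of $\varphi$, where $e:=(1,-\nabla\varphi)$. Therefore
$$\int\langle\Phi(\varphi(p'),p')e,e\rangle\,dp'\le C[\Phi].$$
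For general $a,b$ the same inequality follows by mollification and dominated convergence. On the graph we have $\nu=\pm e/|e|$, $d\mathcal H^{N-1}=|e|\,dp'$ and $|e|\ge1$. This proves (2.2).

*Step 2.* Let $g_1,\dots,g_k$ now denote the components of $g$. Let $U$ be the open set of points $|p|<R$ near which $g$ is $C^1$ with all partial derivatives less than $R$ in modulus. We regard $R$ as another parameter. By monotone convergence, it suffices to prove (2.1) with the integral taken over $U$.

Where $\nabla g_1\ne0$, we have $\operatorname{abs}(Dg_1)=|\nabla g_1|\,\nu\otimes\nu$ with $\nu:=\nabla g_1/|\nabla g_1|$. Apply (2.2) to the hypersurfaces $\{p\in U:g_1(p)=\alpha,\ \nabla g_1(p)\ne0\}$, $|\alpha|\le1$. The coarea formula gives
$$\int_U\langle\Phi,\operatorname{abs}(Dg_1)\rangle\,dp\le C[\Phi].\tag{2.3}$$

*Step 3.* By symmetry, it suffices to integrate in (2.1) over the set $U_1\subset U$ where $|\partial_1g_1|=\max_{i,j}|\partial_ig_j|>0$. On this set write
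$$\nabla g_j=\mu_j\nabla g_1+(0,w_j),\qquad\mu_j:=\partial_1g_j/\partial_1g_1\in[-1,1].$$
The vector $w:=(w_1,\dots,w_k)\in\mathbb R^L$, where $L:=k(N-1)$, is bounded on $U_1$.

Any nonempty bounded subset of $\mathbb R^L$ contains $L$ elements, possibly repeated, of which all its elements are linear combinations with coefficients in $[-2,2]$. To see this, choose from the set a basis of its span with at least half the supremal volume, and use Cramer's rule. By semialgebraic choice, there are thus functions $\zeta_1,\dots,\zeta_L$ on the projection $U_1'$ of $U_1$ such that $(\zeta_i(p'),p')\in U_1$ and
$$w(p)\in\sum_{i=1}^L[-2,2]\,w(\zeta_i(p'),p')\quad\text{for all }p\in U_1 .$$

Put $\tilde g_{ij}(p'):=g_j(\zeta_i(p'),p')$ on $U_1'$, and $\tilde g_{ij}:=0$ elsewhere. For almost every $p'\in U_1'$ the chain rule gives
$$w_j(\zeta_i(p'),p')=\nabla\tilde g_{ij}(p')-\mu_j(\zeta_i(p'),p')\nabla\tilde g_{i1}(p'),$$
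because the terms containing $\nabla\zeta_i$ cancel. Consequently, for almost every $p\in U_1$ and all $u=(u_1,u')$,
$$|Dg(p)u|\le C\big(|\langle\nabla g_1(p),u\rangle|+|D\tilde g(p')u'|\big).$$

Let $M:=\operatorname{abs}(Dg_1)+(0\oplus\operatorname{abs}(D\tilde g))$. Then
$$Mu=\langle\nabla g_1,u\rangle\nu+(0,\operatorname{abs}(D\tilde g)u').$$
Since $|\nu_1|\ge N^{-1/2}$ on $U_1$, the first coordinate shows that $|\langle\nabla g_1,u\rangle|\le\sqrt N|Mu|$. It follows that
$$|D\tilde g\,u'|=|\operatorname{abs}(D\tilde g)u'|\le(1+\sqrt N)|Mu|.$$
Hence $\operatorname{abs}(Dg)^2\le C^2M^2$. The matrix square root is monotone, so $\operatorname{abs}(Dg)\le CM$ almost everywhere on $U_1$.

The first summand of $M$ is controlled by (2.3). The second is controlled by the induction hypothesis for $\tilde g$, the resulting convex function of $p'$ being regarded as a function on $\mathbb R^N$. This proves (2.1). ∎

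We next count critical points through the normal bundle, as in Chern and Lashof [6].

**Proposition 2.2.** *Let $S$ range over a semialgebraic family of compact real analytic submanifolds without boundary, contained in a fixed ball of $\mathbb R^N$. For a compact convex set $K$ put*
$$S_\varepsilon(y):=\{u\in S:\ u+y\in K+\varepsilon B\}.$$
*Then there is a constant $C$, depending only on the family, such that*
$$\int_{\mathbb R^N}\beta(S_\varepsilon(y),S_0(y))\,dy\le C\varepsilon\operatorname{vol}(K+B)\quad\text{for all }\varepsilon\in(0,1].$$

*Proof.* A nonempty $K$ is a decreasing intersection of smooth convex bodies with positive curvature (see [21]). By Lemma 1.1(iii) and Fatou's lemma, we may assume that $K$ is such a body. Let $w(p):=h_K(p)+|p|^2/2$. Then $\nabla w$ is a diffeomorphism of $\mathbb R^N\setminus\{0\}$ onto $\mathbb R^N\setminus K$, and its inverse is the gradient of $\frac12d(\cdot,K)^2$.

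Let $E:=\{(u,p):u\in S,\ p\perp T_uS\}$, a manifold of dimension $N$. For $p\ne0$ put
$$\Psi(u,p):=\nabla w(p)-u.$$
The critical points of $d(\cdot+y,K)$ on $S$ with values in $(0,\varepsilon)$ correspond to the solutions of $\Psi=y$ in $E_\varepsilon:=E\cap\{0<|p|<\varepsilon\}$.

If $y$ is a regular value of $\Psi|_{E_\varepsilon}$, the graph of the gradient of $\frac12d(\cdot+y,K)^2$ meets $E_\varepsilon$ transversally. These critical points are then nondegenerate. Moreover, $S+y$ is transversal to the boundaries of $K$ and $K+\varepsilon B$ unless $y$ lies in one of two smooth images of the $(N-1)$-dimensional manifold $E\cap\{|p|=1\}$. By Sard's theorem, the Morse inequalities and the area formula,
$$\int\beta(S_\varepsilon(y),S_0(y))\,dy\le\int\#\big(E_\varepsilon\cap\Psi^{-1}(y)\big)\,dy=\int_{E_\varepsilon}|\operatorname{Jac}\Psi|.\tag{2.4}$$

The analytic map $(u,p)\mapsto p$ sends each component of $E$ onto $\mathbb R^N$, since $\langle p,\cdot\rangle$ has a maximum on each component of $S$. Its Jacobian therefore vanishes only on a null subset of $E$, and preimages of null sets are null. Its fibres over regular values are finite, with at most $J$ points, where $J$ depends only on the family.

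Let $\Omega_j$ be the cone of those $p$ whose fibre is finite with at least $j$ points. For $p\in\Omega_j$ let $u_j(p)\in S$ be the $j$th of them in lexicographic order, and put $u_j:=0$ elsewhere. The maps $u_j$ form bounded semialgebraic families and are positively homogeneous of degree $0$. Up to a null set, $E$ is the disjoint union of their graphs over the $\Omega_j$. So the last integral in (2.4) equals
$$\sum_{j=1}^J\int_{\Omega_j\cap\varepsilon B}|\det(\nabla^2w-Du_j)|\,dp.\tag{2.5}$$
Almost everywhere in $\Omega_j$ we have $(Du_j)^Tp=0$. Thus $u_j$ is locally the gradient of $\langle p,u_j(p)\rangle$, and $Du_j$ is symmetric.

Fix $j$. Proposition 2.1 gives a convex $C$-Lipschitz function $v$ with $v(0)=0$ and $D^2v\ge\operatorname{abs}(Du_j)\,dp$. By homogeneity, $v(\tau p)/\tau$ satisfies the same inequality for every $\tau>0$. So does its limit as $\tau\to\infty$, which is the support function of a compact convex set $A\subset CB$.

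Put $D:=K+A$ and $\hat w:=w+h_A=h_D+|\cdot|^2/2$. Almost everywhere in $\Omega_j$,
$$-\nabla^2\hat w\le\nabla^2w-Du_j\le\nabla^2\hat w,$$
and hence $|\det(\nabla^2w-Du_j)|\le\det\nabla^2\hat w$.

For a convex function, the integral of the Hessian determinant over a Borel set is at most the volume of the subdifferential image of that set (see [17]). Here $\partial\hat w$ maps $\varepsilon B\setminus\{0\}$ into $(D+\varepsilon B)\setminus D$. By Steiner's formula, each term of (2.5) is therefore at most
$$\operatorname{vol}(D+\varepsilon B)-\operatorname{vol}(D)\le\varepsilon\operatorname{vol}(D+B)\le C\varepsilon\operatorname{vol}(K+B).\qquad∎$$

To compare two continuous maps $f,g:I\to H$, let
$$W:=\{(x,t)\in I\times[0,1]:\ (1-t)f(x)+tg(x)+y\in K\}.$$
Let $W^0,W^1$ be its slices at $t=0,1$, and define
$$\delta(f,g;K,y):=\beta(W,W^0)+\beta(W,W^1).$$
By Lemma 1.1(i),
$$|\beta(X(f,K,y))-\beta(X(g,K,y))|\le\delta(f,g;K,y).\tag{2.6}$$

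For a positive integer $l$, let $\mathcal T_l$ be the triangulation of $I$ cut out by the hyperplanes $lx_i\in\mathbb Z$ and $l(x_i-x_j)\in\mathbb Z$. Counting all dimensions, it has at most $C(n)l^n$ closed simplices. Each has diameter at most $\sqrt n/l$ and meets at most $C(n)$ others. Also, $\mathcal T_{2l}$ refines $\mathcal T_l$.

**Proposition 2.3.** *Let $f,g:I\to H$ be continuous, and polynomial of degree at most $r$ on each $\Delta\in\mathcal T_l$. Let $\rho>0$ be such that $\operatorname{diam}(f(\Delta)\cup g(\Delta))\le\rho$ for all $\Delta$.*

(i) *If $Y=H=\mathbb R^m$ and $K$ is compact and convex, then*
$$\int\delta(f,g;K,y)\,dy\le C(n,m,r)\,l^n\,\frac{\|f-g\|_\infty}{\rho}\operatorname{vol}(K+\rho B).$$

(ii) *For arbitrary $Y$ and every closed convex $K\subset Y$,*
$$\mathbb E\,\delta(f,g;K,\xi)\le C(n,r,\rho)\,l^n\,\|f-g\|_\infty .$$

*Proof.* By symmetry it suffices to estimate $\beta(W,W^0)$. We may assume that $\varepsilon:=\|f-g\|_\infty>0$.

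We first localize. For a subcomplex $L$, put $W_L:=W\cap(L\times[0,1])$ and $A_L:=W_L\cup W^0$. Add the simplices of $L$ one at a time in order of dimension. Lemma 1.1(i) and (ii) give
$$\beta(A_L,W^0)\le\sum_{\Delta\subset L}\beta(A_\Delta,A_{\partial\Delta}),\qquad
\beta(A_\Delta,A_{\partial\Delta})\le\beta(W_\Delta,W_\Delta^0)+\beta(A_{\partial\Delta},W^0).$$
By induction on $\dim\Delta$, the number $\beta(A_\Delta,A_{\partial\Delta})$ is at most $C(n)\sum_{\Delta'\subset\Delta}\beta(W_{\Delta'},W^0_{\Delta'})$. Hence
$$\beta(W,W^0)\le C(n)\sum_{\Delta\in\mathcal T_l}\beta(W_\Delta,W^0_\Delta).\tag{2.7}$$
Fix a $k$-simplex $\Delta$ and write $(P,Q):=(W_\Delta,W_\Delta^0)$.

(i) We claim that
$$\int\beta(P,Q)\,dy\le C(n,m,r)\,\frac\varepsilon\rho\operatorname{vol}(K+\rho B).\tag{2.8}$$
After a translation and a dilation, $\rho=1$, $\varepsilon\le1$, and $f,g$ map $\Delta$ into $B$. Define $(P_\varepsilon,Q_\varepsilon)$ like $(P,Q)$, with $K+\varepsilon B$ in place of $K$.

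The maps $(x,t)\mapsto(x,\theta t)$, $0\le\theta\le1$, send $P$ into $P_\varepsilon$ and fix $Q$. For $\theta=0$ the image lies in $Q_\varepsilon$. Thus the restriction map
$$\check H^*(P_\varepsilon,Q_\varepsilon)\to\check H^*(P\cup Q_\varepsilon,Q_\varepsilon)\cong\check H^*(P,Q)$$
is zero. The exact sequence of the triple $(P_\varepsilon,P\cup Q_\varepsilon,Q_\varepsilon)$ and Lemma 1.1 now give
$$\beta(P,Q)\le\beta(P_\varepsilon,P\cup Q_\varepsilon)\le\beta(P_\varepsilon,P)+\beta(Q_\varepsilon,Q).$$
Both terms on the right have the form
$$\beta\big(\varphi^{-1}(K+\varepsilon B-y),\ \varphi^{-1}(K-y)\big),\tag{2.9}$$
where $\varphi:\Delta\times[0,1]\to B$ is a polynomial of degree at most $r+1$. For the second term take $\varphi(x,t)=f(x)$.

Using squares of coordinates as barycentric coordinates gives a polynomial map $\pi$ from the product of unit spheres $\mathbb S^k\times\mathbb S^1\subset\mathbb R^{k+3}$ onto $\Delta\times[0,1]$. It has a continuous right inverse. Therefore (2.9) does not decrease when $\varphi$ is replaced by $\varphi\circ\pi$.

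The graphs
$$S:=\{(\varphi(\pi(u)),u):u\in\mathbb S^k\times\mathbb S^1\}$$
belong to a family as in Proposition 2.2, which depends only on $k,m,r$. Apply that proposition with the convex set $K\times3B\subset\mathbb R^m\times\mathbb R^{k+3}$. For shifts $(y,y')$ with $|y'|\le1$ we have $u+y'\in3B$, so the second factor imposes no condition. Integrating over these shifts proves (2.8). Together with (2.7), this proves (i).

(ii) Translate $f,g$ and $K$ so that $f$ vanishes at a point of $\Delta$. Then $f(\Delta)\cup g(\Delta)$ lies in the ball $\rho B$ of a subspace $V\subset H$ with $\dim V\le C(n,r)$. Use (1.2) and condition on $\xi'$. The pair $(P,Q)$ is then the one determined in $V$ by the convex set $K':=(K-\xi')\cap V$ and the shift $\xi_V$.

Tile $V$ by unit cubes $T$. For shifts $y\in T$, we may replace $K'$ by $K'\cap(T+\rho B)$. Then (2.8) gives
$$\int_T\beta(P,Q)\,dy\le C(n,r,\rho)\,\varepsilon .$$
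Multiply by the maximum of the Gaussian density on $T$, sum over $T$, and average over $\xi'$. This yields $\mathbb E\beta(P,Q)\le C(n,r,\rho)\varepsilon$, and (2.7) finishes the proof. ∎

For piecewise affine maps, no bound on the oscillation is needed. This is what will give the exact power of $\sigma$.

**Lemma 2.4.** *Let $f,g:I\to H$ be continuous and affine on each simplex of $\mathcal T_l$, and let $K\subset Y$ be closed and convex. Then $\beta(X(f,K,y))\le C(n)l^n$ for all $y$, and*
$$\mathbb E\,|\beta(X(f,K,\xi))-\beta(X(g,K,\xi))|\le C(n)\,l^n\,\|f-g\|_\infty .$$

*Proof.* The set $X(f,K,y)$ is covered by its intersections with the $n$-simplices, which are compact and convex. So it has the cohomology of the nerve of this cover. A collection of $n$-simplices belongs to the nerve exactly when its common face meets $X(f,K,y)$, and each face arises from at most $C(n)$ collections. This proves the first assertion.

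Adding one simplex to a complex changes $\beta$ by one. Hence the two total Betti numbers differ by at most $C(n)$ times the number of $\Delta\in\mathcal T_l$ that meet exactly one of the two solution sets.

Fix $\Delta$ and put $\varepsilon:=\|f-g\|_\infty$. Let $V$ be the span of $f(\Delta)\cup g(\Delta)$, so that $N:=\dim V\le2n+2$, and define $K'$ as above. The simplex meets exactly one set when $\xi_V$ lies in the symmetric difference of $K'-f(\Delta)$ and $K'-g(\Delta)$. Each of these closed convex sets lies in the $\varepsilon$-neighbourhood of the other.

By Fubini's theorem, adding a centred segment of length $2\varepsilon$ to a closed convex set increases its standard Gaussian measure by at most $2\varepsilon/\sqrt{2\pi}\le\varepsilon$. Doing this in $N$ orthogonal directions shows that the symmetric difference has measure at most $2N\varepsilon$. Now average over $\xi'$ and sum over $\Delta$. ∎

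**Lemma 2.5.** *Let $f,f_0,f_1,\dots:I\to H$ be continuous, with $\max_I\|f_j-f\|_Y\le\eta_j$, where the numbers $\eta_j>0$ decrease to $0$. Let $K\subset Y$ be closed and convex, and let $K_i:=\{u\in Y:d(u,K)\le4\eta_i\}$. Then, for every $y$,*
$$|\beta(X(f,K,y))-\beta(X(f_0,K,y))|\le\liminf_{i\to\infty}\sum_{j<i}\delta(f_j,f_{j+1};K_i,y).$$

*Proof.* Put $t_j:=1-2^{-j}$. Let $\varphi:I\times[0,1]\to Y$ equal $f_j$ at $t=t_j$ and $f$ at $t=1$, and be affine in $t$ on each $[t_j,t_{j+1}]$. Let $\varphi_i(x,t):=\varphi(x,\min\{t,t_i\})$, and put
$$W:=\{\varphi+y\in K\},\qquad W_i:=\{\varphi_i+y\in K_i\}.$$
Cut $W_i$ at the levels $t_1,\dots,t_i$. The part above $t_i$ is a product, so Lemma 1.1(i) and (ii) give
$$\beta(W_i,W_i^0)+\beta(W_i,W_i^1)\le\sum_{j<i}\delta(f_j,f_{j+1};K_i,y).$$
Since $\|\varphi_i-\varphi\|_Y\le2\eta_i$,
$$\{d(\varphi+y,K)\le2\eta_i\}\subset W_i\subset\{d(\varphi+y,K)\le6\eta_i\}.$$
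Thus every subsequence of $(W_i)$ has a further subsequence decreasing to $W$. By Lemma 1.1(iii), the stated lower limit bounds $\beta(W,W^0)+\beta(W,W^1)$. Lemma 1.1(i) completes the proof. ∎

## 3. A MILNOR–THOM THEOREM FOR COMPOSITE MULTIFUNCTIONS

In this section $G:Y\rightrightarrows Z$ is any closed convex multifunction, $z\in Z$ is arbitrary, and $F_y(x)=G(f(x)+y)$ for $x\in I$. Our main result is the following.

**Theorem 3.1.** *Let $s>n$, $s\ge2$ and $\lambda\ge1$. Suppose that $f:I\to H$ satisfies*
$$[f]_1\le\lambda,\qquad[f]_2\le\lambda^2,\qquad[f]_s\le\lambda^s.\tag{3.1}$$
*Then*
$$\mathbb E\,\beta\big(F_{\sigma\xi}^{-1}(z)\big)\le C(n,s)\,\lambda^n\,\omega_n(\sigma)\quad\text{for all }\sigma\in(0,1].$$

The proof is given at the end of the section, after its consequences and the examples.

**Corollary 3.2.** *Let $f:I\to H$ be a polynomial of degree at most $d\ge1$ in each variable, with $\|f\|_\infty\le1$. Then (1.1) holds for all $\sigma\in(0,1]$.*

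*Proof.* The substitution $x_i=(1-\cos\pi\theta_i)/2$ is a homeomorphism of $I$, so it preserves Betti numbers. It turns $f$ into a trigonometric polynomial bounded by $1$. Bernstein's inequality, applied to its scalar products with unit vectors, bounds its partial derivatives of order $j$ by $(\pi d)^j$. Apply Theorem 3.1 with $s=n+1$ and $\lambda=C(n)d$. ∎

For example, let $f_1,\dots,f_m$ be polynomials of degree $d$ with $\sum f_i^2\le1$ on $I$, let $c_i\in\mathbb R$, and let the $\xi_i$ be independent standard Gaussian variables. Then the system $f_i(x)\le c_i+\sigma\xi_i$ $(1\le i\le m)$ on $I$ has mean total Betti number at most $C(n)d^n\omega_n(\sigma)$, however large $m$ is.

Next consider the composite-convex functions of [26, Corollary 3.4]. Given $\phi:I\to\mathbb R\cup\{+\infty\}$ and $\eta>0$, call a set $E\subset I$ *$\eta$-separated* if every connected subset of $I$ containing two distinct points $x,x'\in E$ also contains a point where
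$$\phi\ge\max\{\phi(x),\phi(x')\}+\eta .$$
Thus the points of $E$ lie in different valleys, with barriers of height at least $\eta$ between them.

**Corollary 3.3.** *Let $f$ be as in Theorem 3.1, let $\psi:Y\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and convex, and let $\phi(x):=\psi(f(x)+\sigma\xi)$ with $0<\sigma\le1$. Then*
$$\mathbb E\,\beta(\{\phi\le\alpha\})\le C(n,s)\lambda^n\omega_n(\sigma)\quad\text{for all }\alpha\in\mathbb R.$$
*Moreover, for $\eta>0$ and $k\in\mathbb N$, the cardinalities of the $\eta$-separated subsets of $\{\alpha<\phi\le\alpha+k\eta\}$ are bounded by a random variable of mean at most $C(n,s)k\lambda^n\omega_n(\sigma)$.*

*Proof.* For the first assertion take $G(y):=[\psi(y),+\infty)$. The points of an $\eta$-separated set with values in $(\alpha+(i-1)\eta,\alpha+i\eta]$ lie in distinct components of $\{\phi\le\alpha+i\eta\}$. So $\sum_{i=1}^k\beta(\{\phi\le\alpha+i\eta\})$ is the required random variable. ∎

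**Proposition 3.4.** *Let $Y=H=\mathbb R^{n+1}$ with $\xi$ standard, and let $d\ge2$ and $0<\sigma\le1$. There exist a polynomial $f$ of total degree at most $d$ with $\|f\|_\infty\le1$, and a closed convex set $K$, such that the expected number of components of $X(f,K,\sigma\xi)$ is at least*
$$c(n)\,d^n\max\{\sigma^{-1/2},\sigma^{1-n}\}.$$

*Proof.* Fix $h\in[\sigma,\sqrt\sigma]$. Let $\theta$ be the $h$-periodic function equal to $t(h-t)$ on $[0,h]$. Then $t^2+\theta(t)$ is the piecewise affine interpolant of $t^2$, so
$$\psi(v):=|v|^2+\sum_i\theta(v_i)$$
is convex. Let $k:=\lfloor d/2\rfloor$, let $T_k$ be the Chebyshev polynomial, and put $u_i:=T_k(2x_i-1)$. Define
$$f(x):=\frac{(u,|u|^2)}{n+1},\qquad K:=\frac{\operatorname{epi}\psi}{n+1},\qquad(a,a_0):=(n+1)\sigma\xi\in\mathbb R^n\times\mathbb R .$$
With $v:=u+a$, the condition $f(x)+\sigma\xi\in K$ reads
$$\sum_i\theta(v_i)\le\ell(v):=a_0+|a|^2-2\langle a,v\rangle.\tag{3.2}$$

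The event $\sum|a_i|\le\sigma/16$, the sum being over $1\le i\le n$, has probability at least $c(n)$. Assume that it occurs. There are at least $(4h)^{-n}$ points $v^*\in h\mathbb Z^n\cap[-\frac14,\frac14]^n$. Call such a point good if $0\le\ell(v^*)\le h^2/8$. Given $a$, this confines $a_0$ to an interval of length $h^2/8$ inside $[-\sigma,\sigma]$. So each point is good with conditional probability at least $c(n)h^2/\sigma$.

A good point satisfies (3.2). On the boundary of the cube $v^*+[-h/2,h/2]^n$, the left side of (3.2) is at least $h^2/4$, while $\ell\le3h^2/16$. Thus this boundary contains no solution.

These cubes have disjoint interiors, and in the variable $u$ they lie in $(-1,1)^n$. Over that set, $x\mapsto u$ is a trivial covering with $k^n$ sheets. The expected number of components is therefore at least $c(n)k^nh^{2-n}/\sigma$. Take $h=\sqrt\sigma$ if $n=1$, and $h=\sigma$ if $n\ge2$. ∎

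The remaining proofs use interpolation. For $r\ge1$, let $\Pi_l^rf$ be the continuous Lagrange interpolant of $f$ of degree $r$ on $\mathcal T_l$, with nodes in $(rl)^{-1}\mathbb Z^n$. On each simplex this operator reproduces polynomials of degree $r$, and its norm for $\|\cdot\|_\infty$ is at most $C(n,r)$. Hence Taylor's formula gives
$$\|f-\Pi^r_lf\|_\infty\le C(n,s)\,[f]_s\,l^{-s}\qquad(r<s\le r+1).\tag{3.3}$$
From now on $r:=\lceil s\rceil-1$.

The next theorem is a perturbation result for the topology of the solution set. It requires no regularity condition on $G$.

**Theorem 3.5.** *Let $s>n$ and $s\ge2$. Let $f,g:I\to H$ both satisfy (3.1) with $\lambda=1$, and suppose that $\|f-g\|_\infty\le1$. Then, with $K=G^{-1}(z)$,*
$$\mathbb E\,|\beta(X(f,K,\xi))-\beta(X(g,K,\xi))|\le C(n,s)\,\|f-g\|_\infty^{\,1-n/s}.$$

*Proof.* Both Betti numbers are almost surely finite by Theorem 3.1. Let $\varepsilon:=\|f-g\|_\infty>0$ and $l:=\lceil\varepsilon^{-1/s}\rceil$. Apply Lemma 2.5 to $f_j:=\Pi^r_{2^jl}f$. By (3.3), Proposition 2.3(ii) applies to each pair $f_j,f_{j+1}$ with $\rho=C(n,s)$. Fatou's lemma gives
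$$\mathbb E\,|\beta(X(f,K,\xi))-\beta(X(\Pi_l^rf,K,\xi))|\le C\sum_{j\ge0}(2^jl)^{n-s}\le Cl^{n-s}.$$
The same holds for $g$. Since $\|\Pi^r_lf-\Pi^r_lg\|_\infty\le C\varepsilon$, inequality (2.6) and Proposition 2.3(ii) bound the mean difference for the two interpolants by $Cl^n\varepsilon$. Add the three estimates. ∎

In finite dimensions, equality constraints lower the smoothness needed for integrability. When $G^{-1}(z)$ is a point and $m\le n$, the threshold below is the number $n-m+1$ from Sard's theorem.

**Theorem 3.6.** *Let $Y=H=\mathbb R^m$, and let the affine hull of $K=G^{-1}(z)$ have codimension $q\ge1$. If $[f]_s<+\infty$ for some $s>\max\{1,n-q+1\}$, then $y\mapsto\beta(F_y^{-1}(z))$ is locally integrable on $\mathbb R^m$.*

*Proof.* Here the constants may depend on all the data. For $y$ in a bounded set we may intersect $K$ with a large ball, so assume that $K$ is compact. Let $f_0$ be constant and $f_j:=\Pi^r_{2^j}f$ for $j\ge1$. Lemma 2.5 applies with $\eta_j=C2^{-js}$. Since $f$ is Lipschitz, Proposition 2.3(i) applies to $f_j,f_{j+1}$ with $l=2^{j+1}$ and $\rho_j=C2^{-j}$.

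For $j<i$, the set $K_i+\rho_jB$ lies in $K+C2^{-j}B$, which has volume at most $C2^{-jq}$. Hence
$$\int\sum_{j<i}\delta(f_j,f_{j+1};K_i,y)\,dy\le C\sum_{j\ge0}2^{j(n-s+1-q)}<+\infty,$$
uniformly in $i$. As $\beta(X(f_0,K,y))\le1$, Fatou's lemma completes the proof. ∎

**Remarks.** (a) The smoothness thresholds cannot be lowered. Let $0<s<n$ and $\rho_i:=c\,i^{-1/s}$. Since $\sum\rho_i^n<+\infty$, for small $c$ there are disjoint balls of radii $\rho_i$ in $[\frac14,\frac34]^n$. Let $u$ be the sum of rescaled copies of one smooth bump, supported in these balls and of heights $\rho_i^s$. Then $[u]_s<+\infty$. For $t>0$, both $\{u\ge t\}$ and $\{u=t\}$ have at least $\#\{i:\rho_i^s\ge t\}$ components, and this function of $t$ is not integrable at $0$.

Thus the mean in Theorem 3.1 can be infinite when $s<n$. For $q\le n$, apply the construction to the last $n-q+1$ variables, and take $f=(x_1,\dots,x_{q-1},u)$ and $K=\{0\}$. This shows that Theorem 3.6 fails for $s<n-q+1$.

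(b) Convexity cannot be replaced by bounded curvature. For $n\ge3$, take $u$ as in (a) with $2<s<n$. Then $K:=\{(v,t):t\le u(v)\}$ has $C^2$ boundary of bounded curvature. Yet $\mathbb E\beta(X(f,K,\xi))=+\infty$ for the linear map $f(x)=(x,0)$.

(c) The exponent in Theorem 3.5 is exact. Take $Y=\mathbb R$, $K=[0,+\infty)$ and $f=0$, and let $g$ consist of $l^n$ disjoint bumps of height $cl^{-s}$.

(d) We have not settled the endpoint values of $s$, nor whether the logarithm in $\omega_2$ is necessary.

It remains to prove the main theorem.

*Proof of Theorem 3.1.* Put $R:=1/\sigma\ge1$, $\bar f:=Rf$ and $K:=R\,G^{-1}(z)$. Then $F_{\sigma\xi}^{-1}(z)=X(\bar f,K,\xi)$. For a map $g$ write $\beta_g:=\beta(X(g,K,\xi))$. All constants below depend only on $n$ and $s$.

Let $l_0:=\lceil\lambda\sqrt R\,\rceil$ and $l_j:=2^jl_0$. Let $J$ be the least $j\ge0$ with $l_j\ge\lambda R$. Then
$$\lambda R\le l_J\le2\lambda R,\qquad J+1\le C\log(eR).$$
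We approximate $\bar f$ by piecewise affine maps down to the mesh $1/l_J$, and by piecewise polynomials of degree $r$ on finer meshes.

For $0\le j\le J$ let $g_j:=\Pi^1_{l_j}\bar f$. By (3.1) and (3.3),
$$\|g_j-\bar f\|_\infty\le CR\lambda^2l_j^{-2}.$$
For $j<J$, both $g_j$ and $g_{j+1}$ are piecewise affine on $\mathcal T_{l_{j+1}}$. So Lemma 2.4 gives
$$\mathbb E\beta_{g_J}\le Cl_0^n+CR\lambda^2\sum_{j<J}l_j^{n-2}.\tag{3.4}$$

Next let $f_0:=g_J$ and $f_j:=\Pi^r_{l_{J+j}}\bar f$ for $j\ge1$. Put $\varepsilon:=R\lambda^2l_J^{-2}\le1$. Since $\lambda/l_J\le1$ and $s\ge2$,
$$\|f_j-\bar f\|_\infty\le C\varepsilon\,2^{-js}\quad\text{for all }j\ge0.$$
On each simplex of $\mathcal T_{l_{J+j+1}}$, the oscillation of $\bar f$ is at most $\sqrt n\,R\lambda/l_J\le\sqrt n$. Proposition 2.3(ii) therefore applies to $f_j,f_{j+1}$ on this triangulation, with $\rho=C$. It shows that, for every closed convex $K'\subset Y$,
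$$\mathbb E\,\delta(f_j,f_{j+1};K',\xi)\le C\,l_J^n\,\varepsilon\,2^{j(n-s)}.$$
Since $s>n$, Lemma 2.5 and Fatou's lemma yield
$$\mathbb E\beta_{\bar f}\le\mathbb E\beta_{g_J}+CR\lambda^2l_J^{n-2}.$$
Combining this with (3.4), we obtain
$$\mathbb E\beta_{\bar f}\le C\lambda^nR^{n/2}+CR\lambda^2\sum_{j=0}^Jl_j^{n-2}.$$

The last term is at most $C\lambda\sqrt R$ if $n=1$, at most $C\lambda^2R\log(eR)$ if $n=2$, and at most $C\lambda^nR^{n-1}$ if $n\ge3$. In each case $R^{n/2}\le\omega_n(\sigma)$. Hence $\mathbb E\beta_{\bar f}\le C\lambda^n\omega_n(\sigma)$, as asserted. ∎
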